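# A Scaling Law for DPOR on Replicated Finite-State Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $C(n)$ of maximal Mazurkiewicz traces of a test harness grows with the number $n$ of worker threads. This is the number of maximal executions that an optimal DPOR model checker explores. We determine its growth, up to a constant factor per thread, for every *finite-state* harness. Such a harness has some fixed threads and $n$ copies each of finitely many others, all of bounded length, which share a finite memory through reads, writes, atomic updates and locks. We prove that there are computable nonnegative rationals $\alpha_0,\dots,\alpha_d$ with

$$C(n)^{1/n}=\Theta\!\left(\frac{n^{\alpha_0}}{(\ln n)^{\alpha_1}(\ln\ln n)^{\alpha_2}\cdots(\ln^{(d)}n)^{\alpha_d}}\right).$$

The iterated logarithms are unavoidable. A two-line saturating counter produces a logarithm of any given depth, and every nonnegative rational tuple with $\alpha_0>1+\alpha_1+\dots+\alpha_d$ occurs. Laws of the same form hold under TSO and PSO and, for one replicated thread, after symmetry reduction. For reads-from equivalence we determine the leading exponent, so its advantage over trace equivalence is $(n!)^{c+o(1)}$ for a computable rational $c$. Finally, for a fixed harness, $C(n)$ can be computed exactly in time polynomial in $n$.

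## 1 Introduction

Whoever writes a test harness for a model checker must choose a number of threads, and so meets the *scaling problem*: how fast does the state space grow as threads are added? For a checker based on optimal dynamic partial order reduction (DPOR) [1, 2], the state space is the set of maximal Mazurkiewicz traces.

Balasubramanian, Khoshechin Jorshari, Majumdar, Mathur and Zhang [3] studied the size of this set for a single bounded program $P$. They proved that it is #P-hard to compute, and that it has no randomized polynomial-time $2^{|P|^{1-\epsilon}}$-approximation unless RP = NP. They also built an unbiased estimator, whose variance can be exponential, and used it to compare neighboring workloads.

Some of the exact counts they report are very regular. There are $9!$ traces for CoarseList with nine threads, $(6!)^2$ for IncNTest with six, and $(5!)^3$ for Sigma with parameter five. Sampling one instance at a time cannot establish such a pattern or explain it. We therefore ask:

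> **Scaling problem:** Given a harness whose workers are replicated $n$ times, how does the number $C(n)$ of maximal traces grow with $n$? Can the answer be computed from the code?

Some restriction is needed. With an unbounded shared counter, $\ln C(n)/(n\ln n)$ need not converge (Section 4.3). We work in the usual setting of parameterized verification [4]: memory is finite, and the copies of a worker run the same code and do not know their names. As in [3], each thread is bounded.

The obvious conjecture is that $C(n)$ is a power of $n!$ up to a factor $2^{O(n)}$. For instance, $n$ copies of `a := x; x := a+1` have exactly $(n!)^2$ traces. The conjecture fails as soon as this counter saturates. For $h\ge2$, the worker

```
a := x;  if a < h then x := a+1
```

has $C(n)^{1/n}=\Theta(n^2/\ln^{(h-1)}n)$, where $\ln^{(k)}$ is the $k$-fold logarithm. Our main theorem shows that corrections of this kind are the only ones that can occur.

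The reason is a trade-off. An update creates many traces when many threads are waiting to perform it. A read creates many traces when, in addition, it has many writes to choose from. Supplying the waiting threads and the writes may require other threads to take paths that create fewer traces. If each such helper loses a factor $n^{\Theta(1)}$, the best fraction of helpers is about $1/\ln n$. If it loses only $(\ln n)^{\Theta(1)}$, the best fraction is about $1/\ln\ln n$, and so on.

We make this precise by expressing $\ln C(n)$, up to $O(n)$, as a maximum over finitely many polytopes obtained from the Karp–Miller tree. The objective is not concave in general. Nevertheless, its asymptotics can be found by solving linear programs along a descending chain of faces.

**Contributions.** For finite-state harnesses, we prove the following.

- The number of traces obeys the law above, with computable rational exponents. All nonnegative rational tuples with $\alpha_0>1+\sum_{k\ge1}\alpha_k$ are realized (Sections 2 and 4).
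- For a fixed harness, $C(n)$ and the $i$-th trace can be computed in time polynomial in $n$ (Section 3).
- The law extends to interleavings, to TSO and PSO, and to symmetry reduction for one replicated thread. The number of reads-from classes is $(n!)^{\beta+o(1)}$ for a computable rational $\beta$ (Section 5).

## 2 The Scaling Problem

### 2.1 Programming Model and Traces

A *harness* consists of:

- finite sets of locations and values, and an initial memory $g_0$;
- a finite acyclic multigraph with a set $Q$ of *local states* and a set $\Delta$ of *transitions*;
- two vectors $m_0,m_1\in\mathbb N^Q$.

A transition $\tau$ leads from $\mathrm{src}(\tau)$ to $\mathrm{tgt}(\tau)$. It is either a *read* $\mathsf R(x,v)$ or an *update* $\mathsf U(x,v,v')$. Both are enabled only when location $x$ holds $v$, and the update atomically stores $v'$. The program $P_n$ has $m_0(q)+n\,m_1(q)$ named threads that start in $q$. We write $N=O(n)$ for the total number of threads.

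A *plain write* of $v'$ is a family of updates $\mathsf U(x,v,v')$, one for each $v$, with common endpoints. A lock acquisition is an update $\mathsf U(x,0,1)$ with no alternative. A compare-and-swap is an update for the expected value and a read for each other value. Data that affect neither control flow nor addresses can be erased beforehand.

An *event* is a pair of a thread and a transition. A *run* is a sequence of events that is executable under sequential consistency. By acyclicity, no event occurs twice in a run. The *writer* of an event is the last earlier update of its location, or $\mathsf{init}$ if there is none.

Two transitions *conflict* if they access the same location and at least one is an update. Two events *commute* if they belong to different threads and do not conflict. A *trace* is a class of runs under swaps of adjacent commuting events. Equivalently, it is an execution graph: a set of events, the order of the updates of each location, and the writer of each read.

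A run is *maximal* if no thread can move, so deadlocked runs are maximal. Let $C(n)$ count the traces of maximal runs of $P_n$, and let $C^*(n)$ count the traces of all its runs. Throughout, $n$ is large, and asymptotic constants depend only on the harness.

**Lemma 2.1.** $C^*$ is nondecreasing, and $C(n)\le C^*(n)\le2^{O(n)}C(n)$.

*Proof.* Extra threads can stay idle. Every run extends to a maximal run, and its trace is recovered from the maximal trace and the number of steps taken by each thread. ∎

### 2.2 The Scaling Law

**Theorem 2.2.** Given a harness, one can compute $d\ge0$ and nonnegative rationals $\alpha_0,\dots,\alpha_d$ such that

$$C(n)^{1/n}=\Theta(\lambda(n)),\qquad\text{where}\quad\lambda(n)=n^{\alpha_0}\prod_{k=1}^d\bigl(\ln^{(k)}n\bigr)^{-\alpha_k}.$$

We prove this in Section 4. The next theorem shows that the form of $\lambda$ cannot be simplified (proof in Appendix C).

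**Theorem 2.3.** Let $\alpha_0,\dots,\alpha_d$ be nonnegative rationals with $\alpha_0>1+\alpha_1+\dots+\alpha_d$. Some harness with one fixed and one replicated thread, both deterministic, has exactly these exponents.

## 3 Poly-Time Exact Counting

Theorem 2.2 leaves a constant factor per thread undetermined. For a given $n$, the exact count follows by combining two classical tools, counter abstraction [4] and the Foata normal form [5]. The latter writes each trace uniquely as a sequence of nonempty *layers*. The events of a layer commute pairwise, and each event outside the first layer fails to commute with some event of the previous layer.

> **Algorithm E.** A *summary* is a tuple $(g,m^+,m^-,X)$. Here $g$ is the memory, and $X$ is the set of transitions used in the last layer. The numbers $m^+(q)$ and $m^-(q)$ count the threads in $q$ that did and did not move in that layer.
>
> A *move* specifies how many threads of each kind take each transition. It is *legal* if it is nonempty, enough threads are available, all its transitions are enabled in $g$, no two of its events conflict, and each transition taken by a thread counted in $m^-$ conflicts with a member of $X$. Its *multiplicity* is the number of ways to choose the threads.
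>
> Set $V(s)=1$ if no thread can take a step in summary $s$. Otherwise, let $V(s)$ be the sum, over legal moves, of the multiplicity times the value of the resulting summary. Compute $V(g_0,m_0+nm_1,0,\emptyset)$ with memoization.

**Proposition 3.1.** For a fixed harness, Algorithm E computes $C(n)$ in time polynomial in $n$. Given $i\le C(n)$, the $i$-th maximal trace in a fixed order can also be produced in polynomial time.

*Proof.* A legal move together with a choice of threads is exactly an admissible next layer. Thus $V$ counts normal forms of maximal traces. There are $O(N^{2|Q|})$ summaries, each with $O(N^{2|\Delta|})$ moves. Multiplicities are products of multinomial coefficients, and all numbers have $O(N\log N)$ bits.

To find the $i$-th trace, select a move by partial sums. Split the remaining index into a choice of threads and an index for the next summary, and repeat. ∎

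This gives uniform sampling of traces, and an exploration order in which the covered fraction is always known exactly. The degree of the polynomial depends on the harness.

## 4 The Scaling Law from the Karp–Miller Tree

### 4.1 The Phases of a Run

A *configuration* $(g,m)$ records the memory and the number of threads in each local state. A transition $\tau$ changes $m$ by $\delta(\tau)=e_{\mathrm{tgt}(\tau)}-e_{\mathrm{src}(\tau)}$.

We use the following version of the Karp–Miller tree [6]. Nodes have labels $(g,\mu)$ with $\mu\in(\mathbb N\cup\{\omega\})^Q$. At the root, the memory is $g_0$, and $\mu(q)$ is $\omega$ if $m_1(q)>0$ and $m_0(q)$ otherwise. For each node $s$ and each transition $\tau$ enabled at its label, let $(g',\mu')$ be the successor label. Counting $s$ among its own ancestors, proceed as follows.

1. Suppose some ancestor has a label $(g',\mu'')$ with $\mu''\le\mu'$, and $\mu''(q)<\mu'(q)<\omega$ for some $q$. Pick one such ancestor and *accelerate*, setting $\mu'(q)=\omega$ for all these $q$.
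2. If the resulting label is that of an ancestor, draw a $\tau$-edge back to that ancestor. Otherwise, draw it to a new child with this label.

The graph is finite by Dickson's lemma. A state $q$ is *crowded* at a node if $\mu(q)=\omega$. A configuration *agrees* with a node if it matches the memory and all finite coordinates of the label. A *component* is a strongly connected component of the graph. We need four facts.

- **(F1)** Every run of $P_n$ spells a path from the root, and its configuration always agrees with the current node. This follows by induction on the run.
- **(F2)** The set of crowded states only grows along edges, so it is constant on each component.
- **(F3)** If a read labels an edge inside a component and its source state is crowded, then its target state is crowded too. Otherwise, the tail of the edge would trigger an acceleration.
- **(F4)** A path from the root meets the same components as the tree path to its endpoint. This holds because a back edge closes a cycle with the tree path.

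An *itinerary* is the sequence $S_1,\dots,S_r$ of components met by a tree path from the root. Let $\Omega_j$ be the set of crowded states of $S_j$. Every run has an itinerary, and its steps inside $S_j$ form its $j$-th *phase*. Only $O(1)$ steps lie between phases.

### 4.2 Plans

Fix an itinerary. A *circulation* on $S_j$ is a nonnegative real weighting $f$ of its edges with equal inflow and outflow at each node. Let $f(\tau)$ be the total weight of the edges labeled $\tau$, and put $\delta(f)=\sum_\tau f(\tau)\delta(\tau)$. Since $f$ is a nonnegative combination of cycles, $\delta(f)$ vanishes outside $\Omega_j$.

A *plan* $z$ consists of two circulations $f_j,f'_j$ on each $S_j$, with $f_j\le3f'_j$ and $f'_j\le3f_j$, such that the vectors

$$y_0=m_1,\qquad p_j=y_{j-1}+\delta(f_j),\qquad y_j=p_j+\delta(f'_j)$$

are nonnegative. Informally, $nf_j$ and $nf'_j$ count the steps in the two parts of phase $j$, and $np_j$ is the population between these parts.

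The plans form a rational polyhedron $Z$ containing $0$. It is bounded. Indeed, let $\ell(q)$ be the length of a longest path from $q$ in the thread graph. Each transition lowers $\ell$ by at least one, so the total flow is at most $\ell\cdot(y_0-y_r)\le\ell\cdot m_1$.

Put $a_{j\tau}=f_j(\tau)+f'_j(\tau)$. For a read $\tau=\mathsf R(x,v)$, let $w_{j\tau}$ be the sum of $a_{j\tau'}$ over the updates $\tau'$ that store $v$ in $x$. Define

$$b_{j\tau}=\begin{cases}p_j(\mathrm{src}(\tau))&\text{if $\tau$ is an update,}\\ p_j(\mathrm{src}(\tau))\,w_{j\tau}&\text{if $\tau$ is a read,}\end{cases}\qquad F_n(z)=\sum_{j,\tau}a_{j\tau}\ln(1+n\,b_{j\tau}).$$

An update picks one of about $np$ waiting threads. Reads come in batches of about $1/w$ after each suitable write. The order within a batch is irrelevant, which leaves about $npw$ choices per read. The following proposition says that this accounting is accurate.

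**Proposition 4.1.** $\ln C(n)=n\max F_n(z)+O(n)$, where the maximum is over all itineraries and all their plans.

The proof is in Appendix A.

### 4.3 Computing the Exponents

Consider any function $F_n=\sum_i a_i\ln(1+nb_i)$ on a nonempty rational polytope $Z$. Assume that each $a_i$ is a rational affine function that is nonnegative on $Z$. Assume that each $b_i$ is given as a product, possibly empty, of such functions, which we call its *factors*.

> **Algorithm F.** Discard every term with a factor that vanishes on all of $Z$. Let $\alpha_0$ be the maximum over $Z$ of the sum of the remaining $a_i$, and let $Z_1$ be the optimal face. List a pair $(a_i,c)$ for each factor $c$ of each remaining $b_i$.
>
> For $k=1,2,\dots$, remove from the list all pairs whose factor vanishes on all of $Z_k$. If there are none, stop. Otherwise, let $\alpha_k$ be the minimum over $Z_k$ of the sum of their first components, and let $Z_{k+1}$ be the optimal face.

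The list shrinks in each iteration, and each $\alpha_k$ is a nonnegative rational.

**Proposition 4.2.** The output of Algorithm F satisfies

$$\max_Z F_n=\alpha_0\ln n-\sum_{k\ge1}\alpha_k\ln^{(k+1)}n+O(1).$$

The proof is in Appendix B.

*Proof of Theorem 2.2.* Run Algorithm F for each of the finitely many itineraries. Pad the outputs with zeros, and take the one for which $(\alpha_0,-\alpha_1,-\alpha_2,\dots)$ is lexicographically largest. Now apply Propositions 4.1 and 4.2. ∎

**Example 4.3 (Saturating counter).** Take the worker from Section 1, with $x=0$ initially. Suppose that $n_j$ threads read $j$, for $0\le j\le h$. Choosing these threads, the order of the writes, and the writer of each read gives at most

$$2^{O(n)}\,n^{n_0+\dots+n_{h-1}}\prod_{j=1}^h(1+n_{j-1})^{n_j}$$

traces. When all $n_j$ are positive, this is tight up to $2^{O(n)}$. In stage $j$, the threads that read $j-1$ write in any order, and each of the next $n_j$ threads reads from any one of them.

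Rounding the $n_j$ to positive integers changes the logarithm by $O(n)$. We may therefore apply Algorithm F on the simplex $\sum_j z_j=1$ to

$$(z_0+\dots+z_{h-1})\ln(1+n)+\sum_{j=1}^hz_j\ln(1+nz_{j-1}).$$

It finds $\alpha_0=2$ on the face $z_0=z_h=0$. Iteration $k$ minimizes $z_k$. The minimum is $0$ for $k<h-1$, and it is $1$ for $k=h-1$. Hence $C(n)^{1/n}=\Theta(n^2/\ln^{(h-1)}n)$. ∎

**Some remarks.** Finite memory is necessary. Let each thread draw a ticket from an unbounded atomic counter, and then write to a second location if its ticket lies in a set $D$. Then $C(n)=n!\cdot|D\cap[0,n)|!$. If $D$ is a decidable set without a density, there is no leading exponent.

Our procedure builds a Karp–Miller tree and can be very expensive. A high cost is unavoidable, because deciding whether $\alpha_0\ge3$ is EXPSPACE-hard. We reduce from control-state reachability in vector addition systems with states and unit steps, which is EXPSPACE-hard [7]. One location holds the control state. An increment of counter $i$ is an update that moves a fresh worker to a state $q_i$, and a decrement is an update that moves it from $q_i$ to a final state. At the target control state, fresh workers may also perform three updates that leave the memory unchanged. If the target is reachable, then $C(n)\ge((n-O(1))!)^3$. Otherwise, $C(n)\le2^{O(n)}n^{2n}$.

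## 5 Other Reductions and Memory Models

### 5.1 Interleavings, Store Buffers, and Symmetry

**Corollary 5.1.** A law of the form in Theorem 2.2, with computable exponents, holds for each of the following counts.

1. The number of maximal runs.
2. The number of execution graphs of maximal runs under the store-buffer semantics of TSO [8] or PSO.
3. If $m_1$ is a unit vector, the number $C_{\rm sym}(n)$ of maximal traces up to permutations of the $n$ workers. In this case, $C_{\rm sym}(n)^{1/n}=\Theta(\max\{1,\lambda(n)/n\})$.

*Proof.* (1) Merge the memory into one location and turn every access into an update. Then no two events commute.

(2) Threads are bounded, so their buffers can be stored in their local states. A flush becomes a plain write. Steps that use only the buffer become reads of a dummy location that is never updated. The result is a harness whose maximal traces map onto the execution graphs in question. A graph, together with the path of each thread in the new harness, determines the trace. So the map is at most $2^{O(n)}$-to-one.

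(3) The lower bound is clear. Call two workers *twins* if neither performs an update and they take the same transitions with the same writers. Delete all but one worker from each class of twins. After renaming, this leaves a trace of some $P_k$ with $k\le n$.

Only the identity permutation fixes the reduced trace. Indeed, a worker that updates is identified by the position of its update, and the other workers can only be mapped to twins. The sizes of the twin classes can be chosen in at most $2^n$ ways. Thus

$$C_{\rm sym}(n)\le2^n\sum_{k\le n}C^*(k)/k!.$$

The claim follows from Lemma 2.1 and Theorem 2.2, since $\lambda(k)/k$ is eventually either bounded or increasing. ∎

### 5.2 Reads-From Equivalence

Fix which families of updates are plain writes. An event *observes* its writer unless it belongs to a plain write. Two runs are *reads-from equivalent* [9] if each thread takes the same path in both and each observing event has the same writer in both. In this comparison, the members of a plain write are identified. Let $C_{\rm rf}(n)$ count the classes of maximal runs.

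**Theorem 5.2.** Given a harness, one can compute a rational $\beta$ such that

$$\ln C_{\rm rf}(n)=\beta\,n\ln n+O(n\ln\ln n).$$

Consequently, $C(n)/C_{\rm rf}(n)=(n!)^{\alpha_0-\beta+o(1)}$.

The proof is in Appendix D. It divides a run into clusters of events that are held together by observations and by threads in uncrowded states. Forgetting the order of the clusters saves a factor of about $n$ per cluster, and the clusters can be counted by a finite automaton with weights.

## 6 Related Work

The closest work is [3], which applies Knuth's estimator [10] to the TruSt exploration tree [2]. It handles arbitrary bounded programs, where its hardness results exclude efficient accuracy guarantees unless RP = NP. We restrict the programs and obtain deterministic guarantees for a whole family of instances. Reads-from equivalence and weaker memory models are both listed there as future work.

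Zhang, Majumdar, Mathur and Ong [11] estimate the ratio between the reads-from and Mazurkiewicz counts. Their trials take polynomial time for a fixed number of threads. With unboundedly many threads, they exclude a polynomial-time unbiased estimator unless $\mathrm{PP}^{\mathrm{NP}}=\mathrm{PP}$. Theorem 5.2 gives the leading order of this ratio for finite-state harnesses as the number of threads grows.

De Colnet, Meel and Mathur [12] give an FPRAS for counting the traces of a regular language over a fixed alphabet. It is polynomial in the size of the automaton and exponential in the width of the independence relation. For $P_n$, both costs can be exponential in $n$. Foata normal forms are a standard tool for counting in a fixed trace monoid [5, 13], and Algorithm E adds counter abstraction to them.

Bodini, Genitrini and Peschanski [14] study the asymptotic number of interleavings of processes without communication. Logarithmic corrections are known for individual combinatorial families, including set partitions [15] and trees of bounded depth [16]. Linear programs over circulations have been used to bound the *length* of runs of vector addition systems [17, 18]. We borrow that technique, but counting runs leads to a nonlinear objective. We know of no earlier general asymptotic law for trace counts of parameterized shared-memory programs.

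## 7 Conclusions and Future Work

For replicated bounded threads over a finite memory, finitely many computable rationals describe the growth of the DPOR state space up to a constant factor per thread. Related exponents measure what is gained by symmetry reduction and, to leading order, by reads-from equivalence.

We have not shown that $C(n)^{1/n}/\lambda(n)$ converges. The logarithmic corrections for reads-from equivalence and the exact complexity of computing $\alpha_0$ also remain open.

## A Proof of Proposition 4.1

By Lemma 2.1, we may count $C^*$ in place of $C$. All constants below are uniform in the plan, because the polytopes are bounded. We use the inequality $n^k/k!\le e^n$ and the following result.

**Hoffman's bound** [19]. For every feasible finite system of linear inequalities there is a constant $c$ such that any point violating each inequality by at most $\varepsilon$ lies within distance $c\varepsilon$ of a solution.

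### A.1 From Runs to Plans

**Lemma A.1.** For each run of $P_n$ there is a plan for its itinerary with the following properties. Phase $j$ contains $na_{j\tau}+O(1)$ steps labeled $\tau$. Throughout that phase, state $q$ holds $O(1+np_j(q))$ threads.

*Proof.* Let $c_j$ count the edges traversed in phase $j$. For each $q$, let $c_{jq}$ count those traversed up to a moment at which the population of $q$ is largest in that phase. Put

$$u_j=\frac{c_j}4+\frac1{2|Q|}\sum_qc_{jq},\qquad u'_j=c_j-u_j.$$

Both vectors lie between $c_j/4$ and $3c_j/4$. They conserve flow up to $O(1)$, since $c_j$ and the $c_{jq}$ come from walks.

Let $m^{\rm in}$, $m^{\rm out}$ and $m^q$ be the population vectors at the start of the phase, at its end, and at the peak of $q$. Then

$$m^{\rm in}+\delta(u_j)=\frac{m^{\rm in}+m^{\rm out}}4+\frac1{2|Q|}\sum_qm^q.$$

This vector is nonnegative, and its $q$-coordinate is at least $m^q(q)/(2|Q|)$. Moreover, $m^{\rm in}=nm_1+\sum_{i<j}\delta(c_i)+O(1)$ and $m^{\rm out}=m^{\rm in}+\delta(c_j)$.

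So $(u_j/n,u'_j/n)_j$ violates the constraints on plans by $O(1/n)$. Hoffman's bound gives a plan within distance $O(1/n)$, and this plan has both properties. ∎

### A.2 The Upper Bound

**A normal form.** Take a run with updates $u_1,u_2,\dots$ in order. Give $\mathsf{init}$ rank $0$ and $u_i$ rank $i$. The rank of a read is the maximum of the ranks of its writer and of the previous event of its thread, if any.

Move each read of rank $i$ between $u_i$ and $u_{i+1}$, keeping the order of each thread's reads. The rank of a read is at least that of its writer and at most the number of updates that originally preceded it. Hence writers and program order are preserved, and so is the trace.

The events of rank $i$ form the $i$-th *block*. For $i\ge1$, arrange the block as $u_i$, then the reads of the same thread, and then the other reads grouped by thread. Call these last groups *bursts*. The first read of a burst has writer $u_i$, since the earlier events of its thread have smaller rank.

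The *shape* of such a run is its sequence of transitions, with the boundaries of blocks and bursts marked. There are $2^{O(n)}$ shapes. A shape determines all populations and phases, and so yields a plan $z$ by Lemma A.1.

**Counting for one shape.** The trace is determined by choosing, block by block, the thread of the update and, for each path $\pi$ of reads, the *set* of threads with burst $\pi$. Block $0$ and the $O(1)$ blocks containing a step between phases allow $2^{O(n)}$ choices in total. Every other block lies inside a phase.

An update $\tau$ in phase $j$ allows $O(1+nb_{j\tau})$ choices.

Now fix a phase $j$ and a path $\pi$ beginning with $\tau=\mathsf R(x,v)$. Write $p=p_j(\mathrm{src}(\tau))$ and $w=w_{j\tau}$. Bursts $\pi$ occur only in the $W=O(1+nw)$ blocks whose update stores $v$ in $x$. Their threads are chosen among at most $M=O(1+np)$ candidates. If these blocks contain $k_1,\dots,k_W$ such bursts, with sum $k$, the number of choices is at most

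$$\prod_i\binom M{k_i}\le\binom{MW}k\le\frac{(MW)^k}{k!}\le e^n\left(\frac{MW}n\right)^k.$$

Since $p$ and $w$ are bounded, $MW/n=O(1+npw)=O(1+nb_{j\tau})$.

There are $O(1)$ pairs $(j,\pi)$. For fixed $j$ and $\tau$, the values of $k$ add up to at most $na_{j\tau}+O(1)$. Multiplying all the bounds gives at most $\exp(nF_n(z)+O(n))$ traces for this shape. Summing over shapes proves the upper bound.

### A.3 From Plans to Runs

Fix an itinerary, and let $s_j$ be the first node of $S_j$ on its tree path.

**Lemma A.2.** For every integer $K\ge1$ there is a sequence $\sigma_1\cdots\sigma_r$ of $O(K)$ transitions, executable in $P_{O(K)}$, with the following property. The configuration after $\sigma_1\cdots\sigma_j$ agrees with $s_j$, and from then on every state in $\Omega_j$ holds at least $K$ threads.

*Proof.* We prove this with a checkpoint at every node of the tree path, by induction along the path and for all $K$ at once. At the root, take the empty sequence in $P_K$.

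Consider a tree edge $\tau$ leaving a node $s$. If it has no acceleration, take the sequence for $s$ with parameter $K+1$ and append $\tau$.

Otherwise, let $\pi$ be the sequence of transitions on the tree path from the chosen ancestor to $s$, followed by $\tau$. Take the sequence for $s$ with parameter $K+1+K|\pi|$, and append $\tau\pi^K$. States crowded at $s$ keep at least $K$ threads.

On the other coordinates, the labels along this part of the tree path change exactly by the effects of the transitions. In the notation of Section 4.1, $\pi$ is therefore executable there from $\mu'\ge\mu''$. It restores the memory $g'$ and adds $\mu'-\mu''\ge0$. So $\pi^K$ raises each newly crowded coordinate to at least $K$ and leaves the remaining finite coordinates unchanged. ∎

We call this sequence the *skeleton*. Now fix a plan $z$, and put $T=\lceil n/\ln n\rceil$.

For each $j$, fix a *tour*: a closed walk at $s_j$ that uses every edge of $S_j$. Write a circulation $f$ on $S_j$ as $\sum_\gamma\nu_\gamma\gamma$ with $\nu_\gamma\ge0$. Here $\gamma$ ranges over a fixed finite set of nonempty closed walks, such as the simple cycles.

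A *round* for $f$ consists of three tours. In the middle tour, each $\gamma$ is inserted $\lfloor\nu_\gamma n/T\rfloor$ times in a row at a visit to its starting node. A round has length $O(\ln n)$ and uses each edge $e$ exactly $(n/T)f(e)+O(1)$ times.

Take the skeleton with $K=cT$, for a large integer constant $c$. After $\sigma_j$, insert $T$ rounds for $f_j$, numbered $1,\dots,T$. Follow them by $T$ rounds for $f'_j$, numbered $T,\dots,1$.

**Lemma A.3.** The resulting sequence is executable in $P_{n+O(T)}$. During a round numbered $t$ in $S_j$, each $q\in\Omega_j$ holds at least $K/2+np_j(q)\,t/T$ threads.

*Proof.* Add $nm_1$ threads to those used by the skeleton. Rounds are closed walks, so they restore the memory and all coordinates outside $\Omega_j$. Within a round, these agree with the current node. It remains to check the coordinates in $\Omega_j$.

During a round numbered $t$, the population on $\Omega_j$ equals that of the skeleton alone after $\sigma_j$, plus

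$$n\bigl((t/T)p_j+(1-t/T)y\bigr)+O(T).$$

Here $y=y_{j-1}$ for $f_j$, and $y=y_j$ for $f'_j$. The error consists of $O(1)$ for each completed round and $O(\ln n)$ for the current one. Its constant does not depend on $c$.

During $\sigma_{j+1}$, the difference from the skeleton alone is $ny_j+O(T)$, and it is supported on $\Omega_j$. In both cases the skeleton keeps at least $K$ threads in each state of $\Omega_j$. Choose $c$ so that the errors are at most $K/2$. ∎

### A.4 The Lower Bound

**Spreading the reads.** Consider a round in $S_j$ and a read $\tau=\mathsf R(x,v)$ in it with $b_{j\tau}>0$. Its source state is crowded, and by (F3) so is its target. Write $w=w_{j\tau}>0$.

Let $G$ be the number of updates in the round that store $v$ in $x$. The tours give $G\ge3$. Both $f_j$ and $f'_j$ are at least $(f_j+f'_j)/4$, so also $G\ge nw/(4T)-O(1)$. Hence $G-1=\Omega(1+w\ln n)$.

Remove all $O(\ln n)$ occurrences of $\tau$ from the round. Reinsert them, as evenly as possible, in *batches* directly after the first $G-1$ of these updates. Each batch has size $O(1/w)$. Do this for every such $\tau$ in every round, placing batches that follow the same update one after another.

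Every moved read sees the value it needs. Populations change only in crowded states, and only by $O(\ln n)$. So the sequence remains executable, and Lemma A.3 holds with $K/4$ in place of $K/2$.

**Choosing threads.** Assign threads from left to right. An update in a round takes any thread in its source state. A batch takes any set of threads of the right size in its source state. Every other step takes the available thread with the least name.

Different choices give different traces. The trace determines the thread of the $i$-th update of each location. It also determines the batch for $\tau$ after an update $u$: this is the set of threads whose $\tau$-event has writer $u$. Indeed, the location is updated again in the same round, and every $\tau$-event of that round lies in a batch.

Consider a step $\tau$ in a round numbered $t$ in $S_j$. Its source state holds $M\ge np_j(\mathrm{src}(\tau))\,t/T$ threads. An update allows $M\ge1$ choices. A batch of size $k\ge1$ allows $\binom Mk\ge(M/k)^k$ choices, where $M/k\ge1$ and $k=O(1/w_{j\tau})$. So each step in a round contributes a factor

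$$\Omega\bigl((1+nb_{j\tau})\,t/T\bigr).$$

This also holds, trivially, when $b_{j\tau}=0$.

The rounds in $S_j$ contain $na_{j\tau}+O(T)$ steps $\tau$. In the logarithm, this error costs $O(T\ln n)=O(n)$. The factors $t/T$ cost

$$O(\ln n)\sum_{t=1}^T\ln(T/t)=O(T\ln n)=O(n).$$

Therefore $\ln C^*(n+O(n/\ln n))\ge nF_n(z)-O(n)$.

Finally, apply this with $n'=n-\lceil c'n/\ln n\rceil$ in place of $n$, for a large constant $c'$. We have $F_{n'}(z)=F_n(z)-O(1)$ and $F_n(z)=O(\ln n)$. Monotonicity of $C^*$ gives $\ln C^*(n)\ge nF_n(z)-O(n)$. ∎

## B Proof of Proposition 4.2

The discarded terms are zero. Each remaining factor is positive on the relative interior $\operatorname{ri}Z$. Put $t=\ln n$ and $A=\sum_ia_i$. On $\operatorname{ri}Z$, define

$$G_t(z)=tA(z)+\sum_{(a,c)}a(z)\ln c(z),$$

where the sum runs over the list of Algorithm F. Thus $G_t=\sum_ia_i\ln(nb_i)\le F_n$.

Fix $z^\circ\in\operatorname{ri}Z$. For $z\in Z$, put $\tilde z=(1-1/t)z+z^\circ/t$. Then $a_i(\tilde z)=a_i(z)+O(1/t)$ and $b_i(\tilde z)=\Omega(b_i(z))$. Also $b_i(\tilde z)\ge t^{-O(1)}\ge1/n$. Since each logarithm in $F_n$ is $O(t)$, we get

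$$F_n(z)\le F_n(\tilde z)+O(1)\le G_t(\tilde z)+O(1).$$

So $\max F_n=\sup G_t+O(1)$.

We now analyze $\sup G_t$ for an arbitrary affine function $A$. Let $\alpha=\max_ZA$, let $Z'$ be the optimal face, and fix $z^\bullet\in\operatorname{ri}Z'$. Let $I$ be the sublist of pairs whose factor vanishes on all of $Z'$.

If $I$ is empty, then $\sup G_t=\alpha t+O(1)$. For the upper bound, each $a\ln c$ is bounded above. For the lower bound, let $z$ tend to $z^\bullet$.

Otherwise, put $B=\sum_{(a,c)\in I}a$. On $\operatorname{ri}Z'$, define

$$G'_s=-sB+\sum_{(a,c)\notin I}a\ln c.$$

We claim that

$$\sup_{\operatorname{ri}Z}G_t=\alpha t+\sup_{\operatorname{ri}Z'}G'_{\ln t}+O(1).\tag{1}$$

The function $G'$ has the same form as $G$, with $-B$ in place of $A$ and a shorter list. Iterating (1) follows the steps of Algorithm F and proves the proposition.

**Lower bound in (1).** Given $z'\in\operatorname{ri}Z'$, let $z=(1-1/t)z'+z^\circ/t$. Then $tA(z)=\alpha t-O(1)$, and $a(z)=a(z')+O(1/t)$ for each pair.

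For a pair in $I$, we have $c(z)=c(z^\circ)/t$, so $a(z)\ln c(z)=-a(z')\ln t+O(1)$.

For any other pair, $|\ln c(z)|=O(\ln t)$ and $c(z)\ge c(z')/2$, so $a(z)\ln c(z)\ge a(z')\ln c(z')-O(1)$.

Adding these gives $G_t(z)\ge\alpha t+G'_{\ln t}(z')-O(1)$.

**Upper bound in (1).** Since $I$ is nonempty, $Z'$ is a proper face. Write $z\in\operatorname{ri}Z$ as $(1-\eta)z_1+\eta z_2$. Here $z_1\in Z'$, the point $z_2$ is a convex combination of vertices outside $Z'$, and $0<\eta\le1$. For a constant $\varepsilon>0$, we have $A(z)\le\alpha-\varepsilon\eta$.

Put $z'=(1-\eta)z_1+\eta z^\bullet\in\operatorname{ri}Z'$. Then $a(z)=a(z')+O(\eta)$ for each pair. For a pair in $I$, we have $c(z)=O(\eta)$. For any other pair, $c(z)=O(c(z'))$ and $\Omega(\eta)\le c(z')\le O(1)$. Since $\eta|\ln\eta|$ is bounded,

$$\begin{aligned}G_t(z)&\le\alpha t-\varepsilon\eta t+B(z')\ln\eta+\sum_{(a,c)\notin I}a(z')\ln c(z')+O(1)\\&=\alpha t+G'_{\ln t}(z')+\bigl(B(z')\ln(\eta t)-\varepsilon\eta t\bigr)+O(1).\end{aligned}$$

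The term in parentheses is bounded above, because $B$ is nonnegative and bounded. ∎

## C Proof of Theorem 2.3

By appending a zero exponent, we may assume $d\ge1$. Choose a positive integer $D$ such that all $D\alpha_k$ are integers and

$$L:=D(\alpha_0-1)\ge2+D\sum_{k\ge1}\alpha_k.$$

For $1\le k\le j\le d$, put $r_{jk}=D\alpha_k+1$ if $k=j<d$, and $r_{jk}=D\alpha_k$ otherwise.

The fixed thread raises a selector from $0$ to $d$ in unit steps. Each worker atomically increments a counter modulo $D$, and stops unless it saw $0$. Each of the remaining $\lceil n/D\rceil$ workers reads the selector and takes the result as its *type*. It then uses locations $x_0,\dots,x_d$, whose values it ignores.

- A worker of type $0$ writes $x_0$ and stops.
- A worker of type $j\ge1$ reads $x_{k-1}$ exactly $r_{jk}$ times, for $k=1,\dots,j$ in turn, and then writes $x_j$. It then writes to a padding location until it has made $L$ steps since reading the selector.

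Suppose there are $n_j$ workers of type $j$. The workers perform

$$U=n+n_0+\sum_{j\ge1}\Bigl(L-\sum_{k\le j}r_{jk}\Bigr)n_j$$

updates. Up to a factor $2^{O(n)}$, the number of traces is

$$n^U\prod_{k\le j}(1+n_{k-1})^{r_{jk}n_j}.\tag{2}$$

For the upper bound, choose the paths of the threads, the order of the updates, and the writers of the reads.

For the lower bound, first perform the increments in any order, and then assign the types. In stage $k=1,\dots,d$, the workers of type $k-1$ write $x_{k-1}$ in any order. Meanwhile, each worker of type $j\ge k$ picks any nondecreasing sequence of $r_{jk}$ writers. It can do so in at least $(1+n_{k-1})^{r_{jk}}/r_{jk}!$ ways. Finally, each remaining write instruction of type $j$ is executed by its $n_j$ workers in any order. Since $n_j!\ge n^{n_j}/e^n$, we obtain (2).

There are polynomially many tuples $(n_j)$, and rounding them changes the logarithm of (2) by $O(n)$. So we may apply Proposition 4.2 to this logarithm divided by $n$, on the simplex $\sum_jz_j=1/D$, where $z_j=n_j/n$.

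Algorithm F first maximizes $1+z_0+L\sum_{j\ge1}z_j$. The maximum is $\alpha_0$, attained exactly on the face $z_0=0$. In iteration $k\le d$, the face is $z_0=\dots=z_{k-1}=0$, and the newly vanishing factor is $z_{k-1}$. The algorithm minimizes $\sum_{j\ge k}r_{jk}z_j$ and obtains $\alpha_k$. For $k<d$, the optimal face is given by the further equation $z_k=0$. After iteration $d$, the list is empty. ∎

## D Proof of Theorem 5.2

Lemma 2.1 holds for reads-from classes with the same proof. We therefore count classes of all runs.

### D.1 Clusters

A step is *free* if its source state is crowded at the current node, and *tied* otherwise. A step inside a component is *stale* if it reads a location that no edge of the component updates. A free step is *inert* if it is stale, and *productive* otherwise.

Form a graph on $\mathsf{init}$ and the non-inert steps of a run, with two kinds of links:

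- each tied step is linked to the previous step of its thread, or to $\mathsf{init}$ if there is none;
- each observing step that is not stale is linked to its writer.

By (F2) and (F3), the predecessor of a tied step is never inert, so the graph is well defined. Its connected components are the *clusters*. Let $\kappa$ be their number, and let $\phi$ be the number of productive steps.

At each moment, keep one *port* for each location and one for each thread in an uncrowded state. Order the thread ports by state and then by arrival time, breaking initial ties by name. By (F1), there are $O(1)$ ports. A port points to the last update of its location or the last step of its thread, or to $\mathsf{init}$ if there is none. A new step can only be linked to vertices that ports point to.

For each component $S$, define a finite graph $\tilde S$. A node is a node of $S$ together with any partition of its ports, which records the ports that point into a common cluster. An edge is an edge of $S$ together with, for a tied step, the port of the moving thread. These data determine the next partition and the changes in $\phi$ and $\kappa$. The *gain* of the edge is the change in $\phi-\kappa$.

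For each itinerary, maximize the total gain over circulations $\tilde f_j$ on $\tilde S_j$, subject to

$$m_1+\sum_{i\le j}\delta(\tilde f_i)\ge0\quad\text{for all }j.$$

This rational linear program is feasible, and it is bounded by the argument of Section 4.2. Let $\beta$ be the largest optimum over all itineraries.

The edge counts of a run of $P_n$, divided by $n$, violate these constraints by $O(1/n)$. Hoffman's bound therefore gives

$$\phi-\kappa\le\beta n+O(1).\tag{3}$$

### D.2 The Upper Bound

We encode the class of a run by a header and one word for each cluster.

The header gives the path of every thread, marks the stale reads, and gives their phases. It also names the last update of each location before each phase. There are $2^{O(n)}$ headers. The header determines the writers of all stale reads.

The word of a cluster lists its transitions in the order of the run. Each step carries two flags, saying whether it is tied and whether the next step of its thread is tied. A productive step carries the name of its thread.

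A tied step carries a pointer to its predecessor, among the earlier steps in the word that still await a tied successor. There are $O(1)$ such steps, since their threads are in uncrowded states by (F2). A tied step with no predecessor names one of the $O(1)$ threads that start in uncrowded states.

A word thus determines its events. The writer of a non-stale observing step is the last earlier update of its location in the word, or $\mathsf{init}$ if there is none. So the header and the words, listed in *any* order, determine the class.

For given $\phi$ and $\kappa$, there are at most $2^{O(n)}n^\phi$ such codes. The $\kappa$ words of a run are distinct, since they describe disjoint sets of events and at most one is empty. Hence each class containing a run with these parameters has at least $\kappa!$ codes. The number of such classes is at most

$$2^{O(n)}n^\phi/\kappa!\le2^{O(n)}n^{\phi-\kappa}.$$

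Summing over the $O(n^2)$ parameter pairs and using (3) gives $\ln C_{\rm rf}(n)\le\beta n\ln n+O(n)$.

### D.3 The Lower Bound

Take optimal circulations $\tilde f_j$. Let $f_j=f'_j$ be half the projection of $\tilde f_j$ to $S_j$. This is a plan. Apply Lemma A.3 to it, using the closed walks obtained by projecting a decomposition of $\tilde f_j/2$ into simple cycles of $\tilde S_j$. Steps in a round are classified according to that round's walk in $S_j$.

Call the consecutive repetitions of one cycle in one round a *stretch*. There are $O(T)$ stretches. In a stretch, let each productive step take any available thread, and let each tied step take the port prescribed by the cycle. All other steps take the available thread with the least name. If the stretches contain $\phi'$ productive steps, we obtain at least $(K/2)^{\phi'}$ runs.

For each stretch, consider the link graph on its non-inert steps and its initial ports, with the ports as separate vertices. This graph is the same in all our runs. Merging its $O(1)$ initial ports according to the partition at the start of the cycle changes the number of connected components by $O(1)$. So this number equals the total change in $\kappa$ prescribed by the repeated cycle, up to $O(1)$.

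Let $\kappa'$ be the total number of connected components over all stretches. Rounding also costs $O(1)$ per stretch, so

$$\phi'-\kappa'=\beta n+O(T).$$

We now bound the number of our runs in one class by reconstructing a run from left to right. Outside the stretches there is no choice. At the start of a stretch, the events and threads at the ports are known. In each connected component without a port, specify the thread of one step, in at most $N$ ways. Then follow a spanning tree of each component. A thread and a transition identify an event of the class, so there are three cases.

- Across a link between consecutive steps of a thread, the thread stays the same.
- From an observing step to its writer, the class determines the event.
- From a writer to an observing step, there are $O(\ln n)$ candidates. The step is not stale, so the first and last tours of its round both update its location. The writer and all its observers therefore lie in that round.

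The inert steps of the stretch are then determined by the least-name rule. Thus a class contains at most $N^{\kappa'}(\ln n)^{O(n)}$ of our runs.

Since $K=\Theta(n/\ln n)$, the number of classes of runs of $P_{n+O(T)}$ is at least

$$\frac{(K/2)^{\phi'}}{N^{\kappa'}(\ln n)^{O(n)}}=\exp\bigl(\beta n\ln n-O(n\ln\ln n)\bigr).$$

Replacing $n$ by $n-O(n/\ln n)$, as in Appendix A.4, changes the exponent by $O(n)$. This proves the lower bound. The statement about $C(n)/C_{\rm rf}(n)$ now follows from Theorem 2.2. ∎
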